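\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\sq}{\sqsubseteq}
\newcommand{\car}{\operatorname{car}}
\newcommand{\Leb}{\operatorname{Leb}}

\title{\bf Rigidity of Entropic Geometry over Measured Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract.} We prove several precise forms of the rule
\begin{center}
Monotone + Entropy-Preserving + Non-Degenerate $\Rightarrow$ Induced by the Logic
\end{center}
Our states are those of finite entropy over a relatively complemented lattice with a strictly increasing size function. This covers densities on any measure space and on any von Neumann algebra with a faithful normal semifinite trace.
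1.~A monotone entropy-preserving self-map which fixes all uniform states is the identity. Neither invertibility nor continuity is assumed.
2.~The entropy-preserving order-isomorphisms are exactly the maps induced by size-preserving lattice isomorphisms. For finite measures and traces, monotonicity of the inverse is automatic.
3.~For discrete distributions and for density operators, every monotone entropy-preserving injection is induced by the logic, and so preserves spectra. In dimension $n$ it suffices that the range contain $n$ independent pure states, and for $n\geq3$ this number is optimal.
Coecke obtained such rigidity for the order-automorphisms of a finite probability simplex.

\section{Introduction}

Birkhoff and von Neumann attached to each classical or quantum system a lattice of properties, its {\it logic} \cite{BvN}. Coecke and Martin ordered the probability simplex $\Delta^n$ and the set $\Omega^n$ of density matrices by information content, and found the two logics inside these posets \cite{CM}. Coecke then built the poset $\Delta^n$ from its logic and showed that order and Shannon entropy together determine the probabilities: an order-automorphism of $\Delta^n$ which preserves entropy and fixes the pure states is the identity \cite[Corollary 5.2]{Coecke}.

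We strengthen this theorem in two respects. The system need not be finite, discrete or commutative, and the map need not be an order-isomorphism. To each {\it measured logic} $A$ (Definition \ref{def:logic}) we attach a poset $D(A)$ of states of finite entropy. A monotone size-preserving map of logics induces a {\it transport} of states, which moves the level sets of a density and keeps its values.

\begin{theorem}\label{main}
Let $A,B$ be measured logics and let $\Phi:D(A)\to D(B)$ be monotone and entropy-preserving. Then $\Phi$ is a transport in each of the following cases.
\begin{enumerate}
\item $A=B$ and $\Phi$ fixes all uniform states. In this case $\Phi$ is the identity.
\item $\Phi$ is an order-isomorphism.
\item $A,B$ are modular with top elements, and $\Phi$ is bijective.
\item $A,B$ are discrete, and $\Phi$ is injective.
\item $A,B$ are discrete, $A$ has a top of size $n$, and the range of $\Phi$ contains $n$ independent pure states.
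\end{enumerate}
For each $n\geq3$, case 5 fails with $n-1$ pure states, both on $\Delta^n$ and on $\Omega^n$.
\end{theorem}

The proof in \cite{Coecke} writes a state as a join of two-valued states, its {\it coordinates}. That route is closed here. A positive density with continuous rearrangement has no non-trivial coordinate below it, a space of infinite measure has no bottom state, and a monotone map need not preserve joins. We instead control the level sets of $\Phi(x)$ by small perturbations of $x$, and recover its values from a second-order estimate of entropy. Unlike Coecke's corollary, which allows any function strictly monotone on the coordinate axes, our theorem is about entropy itself. Section \ref{sec:logic} extends the construction of states from a logic to bounded densities for finite measures and traces.

Apart from \cite{Coecke}, the closest work is the following. Mashburn extended the orders of \cite{CM} to infinite discrete distributions and to infinite-dimensional Hilbert spaces, and located the finite parts of the logics in them \cite{Mash1,Mash2}. Coecke and Martin proposed entropy-preserving order-embeddings as the maps that conserve information \cite[\S3.4]{CM2}; case 4 gives the form of all such maps between their spaces. Entropy-preserving maps of quantum states have been classified under an assumption of affinity \cite{Hulpke,LiBusch,UH}, which we do not make. The ``spectral order'' whose automorphisms are found in \cite{MS} is a different order.

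\section{Preliminaries}

\begin{definition}\label{def:logic}
A {\em measured logic} is a relatively complemented lattice $A\neq\{0\}$ with least element $0$, together with a strictly increasing {\em size} $|\cdot|:A\to[0,\infty)$ such that $|0|=0$. It is {\em modular} if $|p\vee q|+|p\wedge q|=|p|+|q|$ for all $p,q$. It is {\em discrete} if it is modular, every element is a finite join of atoms, and all atoms have size $1$.
\end{definition}

Relative complementation means that for $p\le b\le r$ there is a $q$ with $q\wedge b=p$ and $q\vee b=r$. A top element, if there is one, is written $1$. Sizes in a discrete logic are integers. The finite subsets of a set form a discrete logic, and so do the finite-dimensional subspaces of a Hilbert space.

A {\it profile} is a non-increasing right-continuous $f:(0,\infty)\to[0,\infty)$ with $\int f=1$ and $\int f|\log f|<\infty$. Its {\it entropy} is $\mu(f)=-\int f\log f$. Let $S(f)$ be the closed subset of $(0,\infty)$ consisting of the points at which $f$ is not locally constant. By monotonicity,
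\begin{equation}\label{eq:S}
S(f)=\bigl(\{\Leb\{f>t\}\mid t\geq0\}\cup\{\Leb\{f\geq t\}\mid t>0\}\bigr)\cap(0,\infty).
\end{equation}
We compare profiles by likelihood ratio:
\begin{equation}\label{eq:lr}
f\preceq g\iff f(s)g(t)\le f(t)g(s)\quad\text{for all }0<s\le t.
\end{equation}

\begin{definition}
A {\em state} over $A$ is a pair $x=(C_x,f_x)$, where $f_x$ is a profile and $C_x$ is a chain in $A$ whose set of sizes is $S(f_x)$. Its entropy is $\mu(x)=\mu(f_x)$. The set of states is denoted $D(A)$, and
\[
x\sq y\iff C_x\cup C_y\text{ is a chain and }f_x\preceq f_y.
\]
For a monotone size-preserving $\phi:A\to B$, the {\em transport} $\phi_*:D(A)\to D(B)$ is given by $\phi_*(C,f)=(\phi[C],f)$.
\end{definition}

Transports are monotone and preserve entropy. We will often use that comparable elements of equal size are equal.

\medskip\noindent{\bf Densities.} Let $M$ be a von Neumann algebra with a faithful normal semifinite trace $\tau$. Its projections of finite trace form a modular measured logic with $|p|=\tau(p)$; a complement of $b$ in $[p,r]$ is $p+r-b$. The states over this logic are the densities $\rho\geq0$ with $\tau(\rho)=1$ and $\tau(\rho|\log\rho|)<\infty$, and $\mu(\rho)=-\tau(\rho\log\rho)$.

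Indeed, given $\rho$, let $f$ be its decreasing rearrangement \cite{FK}, so that $\Leb\{f>t\}=\tau(1_{(t,\infty)}(\rho))$. Let $C$ consist of the non-zero projections of finite trace among $1_{(t,\infty)}(\rho)$, $t\geq0$, and $1_{[t,\infty)}(\rho)$, $t>0$. By (\ref{eq:S}), $(C,f)$ is a state. Conversely, given $(C,f)$ and $t>0$, let $E(t)\in C\cup\{0\}$ have size $\Leb\{f>t\}$. By faithfulness $E$ is right-continuous and decreases to $0$. So $E(t)=1_{(t,\infty)}(\rho)$ for a unique density $\rho$. The remaining members of $C$ are comparable with the spectral projections of $\rho$ of the same trace, and hence equal to them.

The same argument applies to the sets of finite measure, modulo null sets, in any measure space. For $M=\mathbb C^n$ and $M=M_n(\mathbb C)$ the profile is the step function of the ordered eigenvalues. Here $C_x\cup C_y$ is a chain exactly when one permutation, respectively one ordered orthonormal eigenbasis, lists both $x$ and $y$ decreasingly. Thus we recover the posets $\Delta^n$ and $\Omega^n$ of \cite{CM}.

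\section{Slopes and degeneration}

The {\it length} of a state $x$ is $\ell_x=\sup\{s\mid f_x(s)>0\}$. If $\ell_x<\infty$, then $C_x$ has a greatest element, of size $\ell_x$, which we call the {\it carrier} $\car x$. If $\ell_x=\infty$, the sizes in $C_x$ are unbounded. The {\it slope} of $x$ is the locally finite measure $\theta_x$ on $(0,\ell_x)$ given by
\[
\theta_x(s,t]=\log\bigl(f_x(s)/f_x(t)\bigr).
\]
Length and slope determine the profile. The support of $\theta_x$ is $S(f_x)\cap(0,\ell_x)$, and (\ref{eq:lr}) becomes
\[
f_x\preceq f_y\iff \ell_y\le\ell_x\ \text{ and }\ \theta_x\le\theta_y\text{ on }(0,\ell_y).
\]
The Degeneration Lemma of \cite{CM} now takes the following form.

\begin{lemma}[Degeneration]\label{degen}
Let $x\sq y$ and $p\in C_x$. If $|p|<\ell_y$ then $p\in C_y$. Otherwise $\car y\le p$. Consequently $\sq$ is a partial order.
\end{lemma}
\begin{proof}
If $|p|<\ell_y$, then $|p|$ lies in the support of $\theta_x$, hence in that of $\theta_y$. The element of $C_y$ of this size is comparable with $p$ and so equals $p$. If $|p|\geq\ell_y$, comparability gives $\car y\le p$.

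Let $x\sq y\sq z$. An element of $C_x$ either belongs to $C_y$ or lies above $\car y$, and in the latter case it lies above all of $C_z$. So $C_x\cup C_z$ is a chain, and $x\sq z$. Reflexivity and antisymmetry are clear.
\end{proof}

The next lemma is a standard single-crossing argument.

\begin{lemma}\label{strict}
If $f\preceq g$ and $f\ne g$, then $\mu(f)>\mu(g)$. In particular, comparable states of equal entropy are equal.
\end{lemma}
\begin{proof}
The ratio $g/f$ is non-increasing on $\{f>0\}$, and $g$ vanishes off this set. Since $\int f=\int g$, there is an $s_0$ with $f(s_0)>0$ such that $g\geq f$ to the left of $s_0$ and $g\le f$ to the right. On $\{f>0\}$ we therefore have
\[
g\log g-f\log f\ \geq\ (1+\log f)(g-f)\ \geq\ (1+\log f(s_0))(g-f).
\]
The first inequality is convexity, and is strict where $g\neq f$. Now integrate.
\end{proof}

For $p\neq0$ the {\it uniform state} $u_p$ has chain $\{p\}$ and profile $1_{(0,|p|)}/|p|$. Its entropy is $\log|p|$, and
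\begin{equation}\label{eq:unif}
u_p\sq x\iff x\text{ has a carrier}\le p,\qquad
x\sq u_p\iff p\le b\text{ for all }b\in C_x.
\end{equation}
In particular $\mu(x)\le\log\ell_x$, and $u_p\sq u_q$ iff $q\le p$.

We need two ways of raising a state $x$. First, let $C\supseteq C_x$ be a chain, and let $\eta$ be a finite measure on $(0,\ell_x)$ whose support consists of sizes of elements of $C$. Then $x+\eta$ denotes the state with length $\ell_x$, slope $\theta_x+\eta$ and chain contained in $C$.

Second, say that $q\ne0$ {\it fits} $x$ if it is comparable with every element of $C_x$. If $q$ fits $x$ and $|q|<\ell_x$, the {\it tilts} of $x$ at $q$ are
\[
x^{q,t}=x+t\delta_{|q|}\quad(0\le t<\infty),\qquad x^{q,\infty}=x|q.
\]
The finite tilts are formed along $C_x\cup\{q\}$. The {\it conditional state} $x|q$ has chain $\{p\in C_x\mid p<q\}\cup\{q\}$, and its profile is the normalized restriction of $f_x$ to $(0,|q|)$.

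All these profiles are dominated by multiples of $f_x$. Since $v\mapsto v(1+|\log v|)$ is increasing, they have finite entropy. By dominated convergence, $\mu(x+\lambda\eta)$ is continuous in $\lambda\in[0,1]$ and $\mu(x^{q,t})$ is continuous in $t\in[0,\infty]$.

When a slope is small and concentrated, entropy almost determines its mass.

\begin{lemma}\label{mass}
Let $0<a\le a'<\ell<\infty$. Suppose two profiles of length $\ell$ have equal entropy, and have slopes supported in $[a,a']$ with total masses $m$ and $m'$. Then
\[
m'\ \geq\ m\,e^{-m}\sqrt{\frac{a(\ell-a')}{a'(\ell-a)}}\,.
\]
\end{lemma}
\begin{proof}
Let $f$ be the first profile, let $g=\log f$ on $(0,\ell)$, and let $f_\lambda$ be the density on $(0,\ell)$ proportional to $e^{\lambda g}$. The usual differentiation in an exponential family gives
\[
\log\ell-\mu(f)=\int_0^1\lambda\operatorname{Var}_{f_\lambda}(g)\,d\lambda .
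\]
We have $e^{-m}\le\ell f_\lambda\le e^m$ and $\operatorname{Var}_{f_\lambda}(g)=\min_c\int(g-c)^2f_\lambda$. So this variance lies between $e^{-m}V$ and $e^mV$, where
\[
V=\operatorname{Var}_{f_0}(g)=\ell^{-2}\iint_{0<s<t<\ell}(g(s)-g(t))^2\,ds\,dt .
\]
For $s<t$ the difference $g(s)-g(t)$ lies in $[0,m]$. It equals $m$ if $s<a$ and $t\geq a'$, and it vanishes unless $s<a'$ and $t\geq a$. Hence
\[
e^{-m}m^2a(\ell-a')\ \le\ 2\ell^2\bigl(\log\ell-\mu(f)\bigr)\ \le\ e^{m}m^2a'(\ell-a).
\]
We may assume $m'\le m$. Compare the lower bound for the first profile with the upper bound for the second.
\end{proof}

\section{Rays}

In \cite[Proposition 4.2]{Coecke} coordinates are recognized by their lower sets being chains. We use a relative version of that idea, which needs neither a bottom state nor pure states. A {\it ray from $x$} is a set of the form $\{x^{q,t}\mid0<t<\infty\}$. Comparing slopes gives
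\begin{equation}\label{eq:ray}
[x,x^{q,t}]=\{x^{q,t'}\mid t'\le t\}\quad(t<\infty),\qquad\bigsqcup_{t<\infty}x^{q,t}=x|q .
\end{equation}
For the second formula, note that an upper bound of the ray has length at most $|q|$, because slopes are locally finite.

\begin{lemma}\label{thin}
If $x\sqsubset z$ and $\mu$ is injective on $[x,z]$, then $z=x^{q,t}$ for some $q$ and some $0<t\le\infty$. This applies whenever $[x,z]$ is a chain.
\end{lemma}
\begin{proof}
Let $\eta$ be the measure $\theta_z-\theta_x$ on $(0,\ell_z)$, with a unit mass added at $\ell_z$ if $\ell_z<\ell_x$. It is non-zero, and its support lies in $S(f_z)$. If it is a point mass, $z$ is a tilt of $x$.

Otherwise choose non-zero finite measures $\eta_1,\eta_2\le\eta$ with disjoint compact supports. For $0<\lambda\le1$ the states $x+\lambda\eta_i$, formed along $C_x\cup C_z$, are pairwise distinct and lie in $[x,z]$. For each $i$ their entropies fill an interval $[h_i,\mu(x))$ with $h_i<\mu(x)$. This contradicts injectivity. The last assertion follows from Lemma \ref{strict}.
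\end{proof}

\begin{proposition}\label{definable}
Every order-isomorphism $D(A)\to D(B)$ maps rays onto rays and uniform states onto uniform states. It thereby induces a lattice isomorphism $A\to B$.
\end{proposition}
\begin{proof}
Let $R(x)$ be the set of $y\sqsupset x$ such that $[x,z]$ is a chain for some $z\sqsupset y$. By (\ref{eq:ray}) it contains all rays from $x$. Conversely, let $y\in R(x)$ with witness $z$. By Lemma \ref{thin}, $z=x^{q,t}$. If $t<\infty$, then $y$ is on a ray by (\ref{eq:ray}). If $t=\infty$, then $y$ is comparable with all finite tilts at $q$. It is not above all of them, since $y\sqsubset x|q$. So it is below one, and again lies on the ray.

By (\ref{eq:ray}), members of different rays from $x$ are incomparable. Hence the rays from $x$ are the non-empty maximal chains of $R(x)$, which is defined by the order alone.

We claim that $y$ is uniform iff, for every $x\sqsubset y$, it is the supremum of a ray from $x$. If $x\sqsubset u_p$, then (\ref{eq:unif}) shows that $|p|<\ell_x$ and $u_p=x|p$. If $y$ is not uniform, take a compact $K\subset(0,\ell_y)$ with $\theta_y(K)>0$. Let $x$ have the same chain and length as $y$, and slope $\theta_y-\frac12\theta_y|_K$. Then $x\sqsubset y$, whereas every $x|q$ has length less than $\ell_y$. This proves the claim. The last statement follows from (\ref{eq:unif}).
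\end{proof}

\section{Rigidity}

Call a monotone size-preserving map $\phi:A\to B$ {\it separating} if, whenever $0\neq p<r$ in $A$ and $\phi p<b<\phi r$ in $B$, there is a $q$ with
\begin{equation}\label{eq:sep}
p<q\le r\quad\text{and}\quad\phi q\wedge b=\phi p .
\end{equation}
The identity is separating, by relative complementation.

\begin{theorem}[Rigidity]\label{rigid}
Let $\Phi:D(A)\to D(B)$ be monotone and entropy-preserving. Suppose that $\Phi(u_p)=u_{\phi p}$ for all $p\neq0$, where $\phi$ is separating. Then $\Phi=\phi_*$.
\end{theorem}
\begin{proof}
{\it Step 1. For $0\ne p<r$ and $0<t<\infty$ we have $\Phi(u_r^{p,t})=u_{\phi r}^{\phi p,t}$.}

Put $y=\Phi(u_r^{p,t})$. Since $u_{\phi r}\sq y\sq u_{\phi p}$, we have $C_y\subseteq[\phi p,\phi r]$. Suppose that some $b\in C_y$ lies strictly between the endpoints. Choose $q$ as in (\ref{eq:sep}) and put $z=\Phi(u_q^{p,t})$. Then $u_{\phi q}\sq z\sq u_{\phi p}$ and $\mu(z)>\log|p|$, so $\phi p<\car z\le\phi q$. Also $y\sq z$, so $b$ and $\car z$ are comparable. The smaller of the two is strictly above $\phi p$ and is below $\phi q\wedge b$, contradicting (\ref{eq:sep}).

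Thus $C_y\subseteq\{\phi p,\phi r\}$, that is, $y=u_{\phi r}^{\phi p,t'}$ for some $t'\in[0,\infty]$. By Lemma \ref{strict}, $t'=t$.

\smallskip
In Steps 2--4, $x$ is an arbitrary state of finite length, $r=\car x$, and $y=\Phi(x)$. By (\ref{eq:unif}), $\car y\le\phi r$.

\smallskip
{\it Step 2. If $q\le r$ fits $x$, then $\phi q$ fits $y$.}

We may assume $q<r$. Suppose $b\in C_y$ is incomparable with $\phi q$, and put $s=|b\wedge\phi q|$. Then $s<|b|\le\ell_y$. For $0<t<\infty$ let $w_t=\Phi(x^{q,t})$. The state $x^{q,t}$ lies above $x$ and above $u_r^{q,t}$. By Step 1, therefore,
\[
y\sq w_t\qquad\text{and}\qquad u_{\phi r}^{\phi q,t}\sq w_t .
\]
So $b$ and $\phi q$ both fit $w_t$. As they are incomparable, neither belongs to its chain. Lemma \ref{degen} gives $\car w_t\le b\wedge\phi q$, so $0<\ell_{w_t}\le s$.

Let $g$ be the normalized restriction of $f_y$ to $(0,s)$. Then $f_y\preceq g\preceq f_{w_t}$ and $g\neq f_y$, whence
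\[
\mu(x^{q,t})=\mu(w_t)\le\mu(g)<\mu(y)=\mu(x).
\]
Since $g$ does not depend on $t$, letting $t\to0$ gives a contradiction.

\smallskip
{\it Step 3. $C_y\subseteq\phi[C_x]$.}

Let $b\in C_y$. By Step 2 it is comparable with every element of $\phi[C_x]$, so it suffices to show $|b|\in S(f_x)$. Suppose not. Since $S(f_x)$ is closed and $|b|\le|r|$, there is a least $p'\in C_x$ with $|p'|>|b|$. If $p'$ is the least element of $C_x$, then $x\sq u_{p'}$. Hence $y\sq u_{\phi p'}$ and $\phi p'\le b$, which is absurd.

Otherwise there is a greatest $p\in C_x$ with $|p|<|b|$, and $\phi p<b<\phi p'$. Separation gives $q$ with $p<q\le p'$ and $\phi q\wedge b=\phi p$. This meet is strictly below both $\phi q$ and $b$, so they are incomparable. But $q$ fits $x$, because $p$ and $p'$ are consecutive in $C_x$. This contradicts Step 2.

\smallskip
{\it Step 4. $y=\phi_*(x)$.}

We show that $\theta_x\le\theta_y$ on $(0,\ell_y)$. Suppose $\theta_x$ has an atom of mass $t$ at $|p|<\ell_y$, where $p\in C_x$. Then $u_r^{p,t}\sq x$, so $\theta_y\{|p|\}\geq t$ by Step 1.

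Let $\nu$ be the non-atomic part of $\theta_x$. For $I=[a,a']\subset(0,\ell_y)$ form $x_I=u_r+\nu|_I$ along $C_x$. Then $x_I\sq x$, so $\Phi(x_I)\sq y$, and $\Phi(x_I)$ has length greater than $a'$. By Step 3 applied to $x_I$, the sizes in the chain of $\Phi(x_I)$ lie in $I\cup\{\ell_x\}$. So $\Phi(x_I)$ has length $\ell_x$, and its slope is supported in $I$ and dominated there by $\theta_y$. Lemma \ref{mass} yields
\[
\theta_y(I)\ \geq\ \nu(I)\,e^{-\nu(I)}\sqrt{\frac{a(\ell_x-a')}{a'(\ell_x-a)}}\,.
\]
Fix a compact interval $J\subset(0,\ell_y)$ and $0<\varepsilon<1$. Since $\nu$ has no atoms, we obtain $\theta_y(I)\geq(1-\varepsilon)\nu(I)$ for all sufficiently short closed intervals $I\subseteq J$. The inequality passes to all short intervals by inner approximation, to relatively open subsets of $J$ by additivity, and to Borel subsets by outer regularity. Hence $\theta_y\geq\nu$ on $(0,\ell_y)$.

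So $\theta_y\geq\theta_x$ both on the countable set of atoms of $\theta_x$ in $(0,\ell_y)$ and on its complement. Together with Step 3 and $\ell_y\le\ell_x$, this says that $\phi_*(x)\sq y$. These two states have the same entropy, so they are equal.

\smallskip
{\it Step 5. States of infinite length.}

Let $\ell_x=\infty$ and $y=\Phi(x)$. For every $p\in C_x$, Step 4 gives $y\sq\Phi(x|p)=\phi_*(x|p)$. Thus $\phi p$ fits $y$, $\ell_y\geq|p|$, and $\theta_y\le\theta_x$ on $(0,|p|)$. The sizes $|p|$ are unbounded, so $y\sq\phi_*(x)$. Equality follows from Lemma \ref{strict}.
\end{proof}

\begin{corollary}\label{identity}
For any measured logic $A$, a monotone entropy-preserving self-map of $D(A)$ which fixes all uniform states is the identity.
\end{corollary}

\section{Isomorphisms and embeddings}

Corollary \ref{identity} is case 1 of Theorem \ref{main}. In the other cases nothing is assumed about the images of uniform states.

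\begin{theorem}[Isomorphisms]\label{iso}
For measured logics $A$ and $B$, the map $\phi\mapsto\phi_*$ is a bijection from the size-preserving lattice isomorphisms $A\to B$ onto the entropy-preserving order-isomorphisms $D(A)\to D(B)$.
\end{theorem}
\begin{proof}
Given $\Phi$, Proposition \ref{definable} provides a lattice isomorphism $\phi$ with $\Phi(u_p)=u_{\phi p}$. It preserves size because $\mu(u_p)=\log|p|$. By Corollary \ref{identity}, $(\phi^{-1})_*\Phi$ is the identity. Conversely, each $\phi_*$ has the monotone inverse $(\phi^{-1})_*$, and it determines $\phi$ through the uniform states.
\end{proof}

\begin{theorem}[Bijections]\label{bij}
Let $A,B$ be modular measured logics with top elements. Every monotone entropy-preserving bijection $\Phi:D(A)\to D(B)$ is an order-isomorphism.
\end{theorem}
\begin{proof}
A monotone surjection preserves the bottom state $u_1$, so the two tops have the same size. Write $c^{q,t}=u_1^{q,t}$ in either poset.

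Let $0<q<1$ in $B$, let $0<t<\infty$, and put $x=\Phi^{-1}(c^{q,t})$. The interval $[u_1,x]$ is mapped injectively into the chain $[u_1,c^{q,t}]$, so $\mu$ is injective on it. By Lemma \ref{thin}, $x=c^{p,t'}$ with $0<t'\le\infty$. By continuity of entropy, $\{c^{p,t''}\mid t''\le t'\}$ is mapped onto $[u_1,c^{q,t}]$. Hence $p$ does not depend on $t$; call it $\psi q$. The state $\Phi(u_{\psi q})$ lies above $c^{q,t}$ for all finite $t$, so
\begin{equation}\label{eq:psi}
u_q\sq\Phi(u_{\psi q})\qquad\text{and}\qquad|\psi q|\le|q| .
\end{equation}

Let $q'$ be a complement of $q$. We claim that $r=\psi q\vee\psi q'$ equals $1$. If not, consider for small $t>0$ the states
\[
y=\Phi(c^{r,t})\qquad\text{and}\qquad w=\Phi\bigl((c^{r,t})^{\psi q,t}\bigr).
\]
The state $w$ lies above $y$ and above $\Phi(c^{\psi q,t})$, and the latter has $q$ in its chain. As $t\to0$ we have $\mu(w)\to\log|1|$, so $\ell_w>|q|$ for small $t$. By Lemma \ref{degen}, $q\in C_w$, so $q$ fits $y$. In the same way $q'$ fits $y$. But only $0$ and $1$ are comparable with both $q$ and $q'$. This forces $y=u_1$, contradicting injectivity.

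Modularity now gives $|\psi q|+|\psi q'|\geq|1|=|q|+|q'|$. By (\ref{eq:psi}) and Lemma \ref{strict}, $|\psi q|=|q|$ and $\Phi(u_{\psi q})=u_q$. Put $\psi0=0$ and $\psi1=1$.

Next we show that $\psi$ is monotone. Let $0<q_0<q<1$, let $k$ be a complement of $q$ in $[q_0,1]$, and put $p=\psi q\wedge\psi k$. Then
\[
|p|\geq|q|+|k|-|1|=|q_0|>0.
\]
The state $\Phi(u_p)$ lies above $u_q$ and $u_k$, hence above $u_{q_0}$ by (\ref{eq:unif}). Its entropy is at least $\log|q_0|$, so it equals $u_{q_0}$. By injectivity, $\psi q_0=p\le\psi q$.

Thus $\psi_*$ is defined, and $\Phi\psi_*$ is the identity by Corollary \ref{identity}. So $\Phi^{-1}=\psi_*$ is monotone.
\end{proof}

In a discrete logic the {\it pure states} are the $u_a$ with $a$ an atom. We call $u_{a_1},\dots,u_{a_n}$ {\it independent} if $|a_1\vee\dots\vee a_n|=n$.

\begin{theorem}[Discrete logics]\label{discrete}
Let $A,B$ be discrete and let $\Phi:D(A)\to D(B)$ be monotone and entropy-preserving. Then $\Phi$ is a transport under any one of the following conditions:
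\begin{enumerate}
\item[(a)] $\Phi$ is injective on uniform states;
\item[(b)] $A$ has a top of size $n$ and the range of $\Phi$ contains $n$ independent pure states;
\item[(c)] $A=B$ and $\Phi$ fixes the pure states. In this case $\Phi$ is the identity.
\end{enumerate}
\end{theorem}
\begin{proof}
The chain of any state $y$ has a least element $b$, and $y\sq u_b$. So $\mu(y)\geq\log|b|$, with equality only for $y=u_b$. In particular the pure states are those of entropy $0$, and $\Phi(u_a)=u_{\phi a}$ defines a map $\phi$ on atoms.

Let $p\ne0$ and let $b$ be the least element of the chain of $\Phi(u_p)$. Then $|b|\le|p|$, and $\phi a\le b$ for every atom $a\le p$ by (\ref{eq:unif}). Sizes are integers, so the join $\phi p$ of these atoms $\phi a$ exists. With $\phi0=0$, this extends $\phi$ to a monotone map satisfying $|\phi p|\le|b|\le|p|$. Moreover,
\begin{equation}\label{eq:rank}
|\phi p|=|p|\quad\Longrightarrow\quad\Phi(u_p)=u_{\phi p}.
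\end{equation}
We show that $|\phi p|=|p|$ for all $p$. In case (c) this is clear, as $\phi$ is the identity.

In case (a) use induction on $|p|\geq2$. Write $p$ as a join of $|p|$ atoms. Omitting one or another of them gives distinct $p_1,p_2<p$ of size $|p|-1$. By (\ref{eq:rank}) and injectivity, $\phi p_1\neq\phi p_2$. Hence $|\phi p|\geq|\phi p_1\vee\phi p_2|\geq|p|$.

In case (b) we have $|\phi1|=n$. Suppose $|\phi p|=k<|p|$. Choose atoms $a_1,\dots,a_{n-k}$ of $A$ whose images, together with $\phi p$, have join $\phi1$. Let $q$ be the join of the $a_i$. Then $\phi p\vee\phi q=\phi1$ and $|\phi q|\le|q|\le n-k$. Modularity of $B$ forces $|q|=n-k$ and $\phi p\wedge\phi q=0$. But $|p|+|q|>n$, so by modularity of $A$ there is an atom below $p\wedge q$. Its image lies below $\phi p\wedge\phi q$, a contradiction.

By Theorem \ref{rigid} it remains to see that $\phi$ is separating. Let $p<r$ and $\phi p<b<\phi r$. Some atom $a\le r$ has $\phi a\not\le b$. For $q=p\vee a$ we have $|\phi q|=|\phi p|+1$ and $\phi p\le\phi q\wedge b<\phi q$. This gives (\ref{eq:sep}).
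\end{proof}

\begin{corollary}
A monotone self-map of $\Delta^n$ which preserves Shannon entropy and is injective on the $n$ pure states is a permutation of the coordinates.
\end{corollary}

\begin{proposition}[Sharpness]\label{sharp}
For $n\geq3$, each of $\Delta^n$ and $\Omega^n$ has a monotone entropy-preserving self-map which fixes $n-1$ independent pure states and does not preserve spectra.
\end{proposition}
\begin{proof}
We first define a map $T$ on decreasing vectors $x\in\Delta^n$. If $x_{n-2}=0$, put $Tx=x$. Otherwise $x$ is proportional to $(w,\alpha,\beta)$, where $w=(w_1,\dots,w_{n-2})$ and $w_{n-2}=1\geq\alpha\geq\beta\geq0$. For $0\le v\le2$ let $z_w(v)$ be the state proportional to
\[
\bigl(w,\ \min(v,1),\ \max(v-1,0)\bigr).
\]
These states form a chain which descends as $v$ grows, so their entropy is continuous and strictly increasing in $v$. Put $\sigma=\alpha+\beta$. Concavity of $-v\log v$ gives $\mu(z_w(\sigma))\le\mu(x)$, and $z_w(2)\sq x$. So there is a unique $v(x)\in[\sigma,2]$ for which $Tx:=z_w(v(x))$ has the entropy of $x$.

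To see that $T$ is monotone, put $W=\sum w_i$. Expanding both entropies gives
\[
(W+v)\bigl(\mu(z_w(v))-\mu(x)\bigr)=c(v,\alpha,\beta)+\int_\sigma^v\bigl(1+\log(W+s)-\mu(x)\bigr)\,ds ,
\]
where $c$ does not depend on $w$. Raise the ratios $w_i/w_{i+1}$ while keeping $\alpha,\beta$ fixed. Then $W$ grows and $\mu(x)$ falls, so for $v\geq\sigma$ the right side does not decrease. Hence $v(x)$ does not increase, and $Tx$ rises. If instead $x$ rises with $w$ fixed, then $\mu(x)$ and $v(x)$ fall, so $Tx$ rises again. Any relation $x\sq y$ with $y_{n-2}>0$ is a composite of these two moves. If $y_{n-2}=0$, then $Tx\sq y=Ty$, since the first $n-2$ entries of $Tx$ are proportional to those of $x$.

The map $T$ preserves ties among the first $n-1$ entries, because $Tx=x$ when $\alpha=1$. So it extends, equivariantly under permutations of these entries, to
\[
X=\{x\in\Delta^n\mid x_n=\min_ix_i\}.
\]
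Comparable members of $X$ are sorted by a common such permutation, so the extension is monotone.

For a proper subset $p$ of $\{1,\dots,n\}$ containing $n$, let $\pi p$ be obtained by replacing $n$ by the least element outside $p$. Let $\pi$ fix all other subsets. Then $\pi$ is monotone and size-preserving, and $\pi_*$ retracts $\Delta^n$ onto $X$. The map $T\pi_*$ is monotone, preserves entropy and fixes the first $n-1$ pure states. Every state in its range has a repeated or a zero entry, so it does not preserve spectra.

For $\Omega^n$, assign to a subspace $V\subseteq\mathbb C^n$ the set $\kappa V$ of indices which occur as the last non-zero coordinate of a vector in $V$. The map $\kappa$ is monotone, and it preserves size by Gaussian elimination. Take $T\pi_*\kappa_*$ followed by the diagonal embedding of $\Delta^n$ in $\Omega^n$.
\end{proof}

This completes the proof of Theorem \ref{main}. The decreasing vectors are the states over a chain, and $T$ fixes the uniform ones. So relative complementation cannot be omitted from Corollary \ref{identity}.

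\begin{problem}
Does Theorem \ref{bij} hold for non-discrete modular logics without a top, for instance for Lebesgue measure on $\mathbb R$?
\end{problem}

\section{States from logic}\label{sec:logic}

Our definition of $D(A)$ uses sizes. We now show that, for finite measures and traces, the bounded states can be built from the lattice alone. Call a measured logic {\it normal} if it is a complete lattice and its size is continuous along increasing and decreasing sequences. The logics of finite measures and of finite faithful normal traces are normal. Let $D_b(A)$ be the set of states with bounded profile.

\medskip\noindent{\bf The procedure.} Let $A$ be a complete lattice.
\begin{enumerate}
\item Let $G(A)$ be the set of maps $E:[0,1)\to A\setminus\{0\}$ with $E(t)=\bigvee_{t'>t}E(t')$ for all $t$.
\item Let $C_E$ consist of the values of $E$ and the non-zero meets $\bigwedge_{t'<t}E(t')$, for $0<t\le1$.
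\item For $p\neq0$ put $E[p]=\sup\{t\mid p\le E(t)\}$, with $\sup\emptyset=0$.
\item Put $E\sq F$ if $C_E\cup C_F$ is a chain and $E[p]F[q]\le E[q]F[p]$ for all $p\le q$ in this chain.
\end{enumerate}
On a finite chain, the ratios $E[p]/E[q]$ of consecutive elements play the part of the labels in \cite[\S6]{Coecke}. Since consecutive elements need not exist, we use multiplication on $[0,1]$ as well as its order.

\begin{theorem}[Construction of bounded states]
If $A$ is a normal measured logic, then $(G(A),\sq)\cong(D_b(A),\sq)$. Two normal measured logics are isomorphic as lattices iff their posets of bounded states are isomorphic.
\end{theorem}
\begin{proof}
Given $x\in D_b(A)$, put $g=f_x/f_x(0+)$, and let $E(t)\in C_x$ have size $\Leb\{g>t\}$. These sizes are right-continuous in $t$, so $E\in G(A)$.

Conversely, let $E\in G(A)$. By normality, $|E(t)|=\Leb\{g>t\}$ for a unique non-increasing right-continuous $g\geq0$ with $g(0+)=1$. By normality and (\ref{eq:S}), the set of sizes of $C_E$ is $S(g)$. So $(C_E,g/\!\int g)$ is a bounded state. The two constructions are mutually inverse, since comparable elements of equal size coincide.

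If $p$ fits $x$, then $E[p]=g(|p|-)$. So item 4 expresses (\ref{eq:lr}) for the left limits of $f_x$ and $f_y$ at the points of $Z=S(f_x)\cup S(f_y)$. At any $s\le\max Z$ both left limits agree with those at the least point of $Z\cap[s,\infty)$, and beyond $\max Z$ both vanish. Hence item 4 is equivalent to $x\sq y$.

It follows that $D_b(A)$ depends only on the lattice $A$. For the converse, $D_b(A)$ is a lower set of $D(A)$ which contains the uniform states and is closed under tilts. The proof of Proposition \ref{definable} therefore applies to it unchanged.
\end{proof}

When all chains are finite, Proposition \ref{definable} lets us repeat Coecke's description of all order-automorphisms \cite[Theorem 5.1]{Coecke}, in particular for $\Omega^n$.

\begin{proposition}
Let $A$ be a measured logic with a top and without infinite chains. The order-automorphisms of $D(A)$ correspond bijectively to pairs formed by a lattice automorphism of $A$ and a family $(g_p)_{p\ne0,1}$ of order-automorphisms of $[0,\infty)$.
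\end{proposition}
\begin{proof}
A state is a finite chain $C_x$ with an arbitrary positive label $t_x(p)=\theta_x\{|p|\}$ at each member below the carrier. Put $t_x(p)=0$ elsewhere. Then $x\sq y$ iff $C_x\cup C_y$ is a chain, $\car y\le\car x$, and $t_x(p)\le t_y(p)$ for all $p<\car y$. So lattice automorphisms and families $(g_p)$ both act on $D(A)$. The pair can be read off from its action on the uniform states and on the rays from $u_1$.

Given an order-automorphism, we may assume by Proposition \ref{definable} that it fixes the uniform states. It then maps each ray from $u_1$ onto itself, since such a ray is determined by its supremum. After composing with a family $(g_p)$, it fixes these rays pointwise. It is now the identity, because each $x$ is the join of $u_{\car x}$ and the states $u_1^{p,t_x(p)}$.
\end{proof}

\noindent{\bf Interpretation.} By Proposition \ref{definable} and Theorem \ref{iso}, the order on states determines the logic. Entropy adds the sizes and, with them, the profile of every state. What this amounts to depends on the system.

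\begin{corollary}
\begin{enumerate}
\item For two measure spaces, every entropy-preserving order-isomorphism between their probability densities of finite entropy is the restriction of a positive linear isometry of the $L^1$ spaces.
\item For a complex Hilbert space of dimension at least $3$, the entropy-preserving order-automorphisms of the density operators of finite entropy are the transports along $V\mapsto LV$. Here $L$ is any bijection of the space which is semilinear with respect to a field automorphism of $\mathbb C$.
\item For factors of type ${\rm II}_1$ with their normalized traces, the following are equivalent: their posets of states of finite entropy are isomorphic; there is a monotone entropy-preserving bijection between these posets; the factors are Jordan $*$-isomorphic.
\end{enumerate}
\end{corollary}
\begin{proof}
1. The lattice isomorphism $\phi$ of Theorem \ref{iso} preserves disjoint unions and measure. So $1_p\mapsto1_{\phi p}$ extends to a positive linear isometry $U$. For $t>0$ we have $\{U\rho>t\}=\phi\{\rho>t\}$, first for simple $\rho\geq0$ and then, by increasing approximation, for all densities. Thus $U=\phi_*$ on states.

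2. Combine Theorem \ref{iso} with the fundamental theorem of projective geometry \cite{Baer}: in dimension at least $3$, the automorphisms of the lattice of finite-dimensional subspaces are those induced by semilinear bijections.

3. A Jordan $*$-isomorphism preserves the unique normalized trace, so it gives the second condition. The second implies the first by Theorem \ref{bij}. The first gives an isomorphism of projection lattices by Proposition \ref{definable}. Ayupov and Kudaybergenov \cite{AK}, building on work of von Neumann and of Mori \cite{Mori}, proved that von Neumann algebras of type ${\rm II}_1$ with isomorphic projection lattices are Jordan $*$-isomorphic.
\end{proof}

In the classical case, then, order and entropy recover the mixing of states on every measure space. For density operators they recover all spectra and the projective geometry, but not the inner product.

\begin{thebibliography}{99}
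\bibitem{AK} Sh.~Ayupov and K.~Kudaybergenov, Ring isomorphisms of Murray--von Neumann algebras, {\it J. Funct. Anal.} 280 (2021), 108891.
\bibitem{Baer} R.~Baer, {\it Linear Algebra and Projective Geometry}, Academic Press, 1952.
\bibitem{BvN} G.~Birkhoff and J.~von Neumann, The logic of quantum mechanics, {\it Ann. of Math.} 37 (1936), 823--843.
\bibitem{Coecke} B.~Coecke, Entropic geometry from logic, {\it Electron. Notes Theor. Comput. Sci.} 83 (2003); arXiv:quant-ph/0212065.
\bibitem{CM} B.~Coecke and K.~Martin, A partial order on classical and quantum states, Research Report PRG-RR-02-07, Oxford University Computing Laboratory, 2002.
\bibitem{CM2} B.~Coecke and K.~Martin, Partiality in physics, arXiv:quant-ph/0312044.
\bibitem{FK} T.~Fack and H.~Kosaki, Generalized $s$-numbers of $\tau$-measurable operators, {\it Pacific J. Math.} 123 (1986), 269--300.
\bibitem{Hulpke} F.~Hulpke, U.~V.~Poulsen, A.~Sanpera, A.~Sen(De), U.~Sen and M.~Lewenstein, Unitarity as preservation of entropy and entanglement in quantum systems, arXiv:quant-ph/0407118.
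\bibitem{LiBusch} Y.~Li and P.~Busch, Von Neumann entropy and majorization, arXiv:1304.7442.
\bibitem{Mash1} J.~Mashburn, An order model for infinite classical states, {\it Found. Phys.} 38 (2008), 47--75.
\bibitem{Mash2} J.~Mashburn, A spectral order for infinite-dimensional quantum spaces, {\it Math. Structures Comput. Sci.} 23 (2013).
\bibitem{MS} L.~Moln\'ar and P.~\v Semrl, Spectral order automorphisms of the spaces of Hilbert space effects and observables, {\it Lett. Math. Phys.} 80 (2007).
\bibitem{Mori} M.~Mori, Lattice isomorphisms between projection lattices of von Neumann algebras, {\it Forum Math. Sigma} 8 (2020), e49.
\bibitem{UH} N.~G.~Underwood and J.~R.~Hance, Convex conservation of von Neumann entropy implies unitarity or antiunitarity, arXiv:2608.29373.
\end{thebibliography}

\end{document}
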